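\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\da}{\delta_{\A}}
\newcommand{\db}{\delta_{\B}}
\newcommand{\ba}{\beta_{\A}}
\newcommand{\bb}{\beta_{\B}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\Rx}{\mathsf{Rx}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Short Proofs of the Capacity Bounds for the Two-User Multi-Modal Broadcast Erasure Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The erasure probability of a wireless link may change at times that are known in advance. Vahid and Lin model this by a two-user broadcast erasure channel with ACK/NACK feedback, independent and equally likely erasures at the two receivers, two long modes, and transients of negligible length. They prove an outer bound made of three regions, and show that it is tight when the noisier mode comes first and lasts long enough. We give short, self-contained proofs of both theorems, using ideas from earlier work on stationary channels. All three regions follow from one weighted-sum inequality evaluated at two weights. Tightness follows from a deterministic two-phase code, which repeats XORs of the two users' bits until someone hears them and then multicasts one common word. The same proofs sharpen the outer bound, and they determine the capacity region for all mode lengths provided that the first mode is at least as noisy as the second.
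\end{abstract}

\begin{IEEEkeywords}
Broadcast erasure channel, feedback, multi-modal channels, capacity region, network coding.
\end{IEEEkeywords}

\section{Introduction}

Moving an antenna or reconfiguring a reflecting surface changes the quality of a link at a moment chosen by the transmitter. A satellite link changes according to a known orbit. In both cases one codeword may span several channel conditions that occur in a fixed order, so capacity theorems for stationary channels do not apply directly.

Vahid and Lin~\cite{VL} study this situation through the multi-modal broadcast packet erasure channel (BPEC). Two receivers see independent erasures, with probability $\da$ in the first part of the block and $\db$ in the second, and report them to the transmitter. Theorem~1 of~\cite{VL} places the capacity region inside the intersection of three regions. Theorem~2 of~\cite{VL} shows that this intersection is achievable when $\da\ge\db$ and the first mode is long enough.\footnote{All numbering and comparisons refer to the May 2024 arXiv version of~\cite{VL}. We have not consulted the text of the 2025 journal version.} We reprove both theorems at full strength.

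The converse in~\cite{VL} derives the three regions separately, through four chains of inequalities and two information-leakage lemmas. We attach one number $h_t\in[0,1]$ to each slot and bound the two rates in terms of $h_t$ and $1-h_t$. Each slot then contributes a convex combination of two constants to any weighted sum of the rates, and we keep the larger constant. One weight gives the first region. A second weight gives an inequality that implies what remains of the other two. This holds for either order of the modes.

The code in~\cite{VL} has three phases and two queues of overheard packets. It is tuned to the symmetric rate point by solving a quadratic equation in the average phase lengths. Our code has two phases, uses no channel statistics, and reaches each rate pair directly, without time-sharing. Its error analysis is Chebyshev's inequality applied to three counts of unerased slots. When $\da\ge\db$, it meets our outer bound for every choice of mode lengths, which closes the gap left in~\cite{VL} for that order of the modes.

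\noindent\textbf{Related work:} Georgiadis and Tassiulas~\cite{GT} found the feedback capacity region for a single mode. Giving one receiver both outputs is a classical converse device~\cite{OL}, which builds on El Gamal's treatment of physically degraded channels~\cite{EG}. The converse closest to ours is that of Heindlmaier and Saeedi Bidokhti~\cite[Sec.~V-A]{HS} for a stationary Markov state. Our two basic inequalities are a slot-by-slot form of theirs; see Remark~\ref{rem:prior}.

Sending the XOR of two fresh packets and later resolving it with one of them is also a known idea. It is the poison-and-remedy operation of Traskov \emph{et al.}~\cite{Tr}, used for BPECs in~\cite{WH,KW,HS}. The form we need is what Kuo and Wang~\cite{KW} call premixing and reactive coding, two of the seven operations in their scheme. A multi-antenna analogue appears in~\cite{YKGY}. Our second phase is the standard use of feedback to send a combination that is new to every receiver; see, e.g.,~\cite{SSM}. Our observation is that premixing followed by one multicast is enough for the present channel when $\da\ge\db$.

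\noindent\textbf{Organization:} Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the theorems. Section~\ref{sec:converse} proves the converse, Section~\ref{sec:ach} proves achievability, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:model}

We use the model of~\cite{VL}, with blocklength $n$. Entropies are in bits.

\noindent\underline{\bf Channel:} In slot $t$ the transmitter sends $X[t]\in\mathbb{F}_2$, and receiver $\Rx_i$, $i=1,2$, obtains $Y_i[t]=S_i[t]X[t]$. The variables $S_i[t]$ are Bernoulli$(1-\delta_t)$, mutually independent, and independent of the messages. We write $S[t]=(S_1[t],S_2[t])$ and say that $\Rx_i$ \emph{hears} slot $t$ if $S_i[t]=1$. A superscript $t$ denotes the first $t$ terms of a sequence.

\noindent\underline{\bf Modes:} Fix $\da,\db,\eta\in[0,1]$. The block consists of $n_\A$ slots with erasure probability $\da$, then a transient of $n_\T=o(n)$ slots, and then slots with erasure probability $\db$, where $n_\A/n\to\eta$. We use only the following consequence: for all but $o(n)$ values of $t$,
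\begin{equation}
\label{eq:modes}
\delta_t=\delta(t/n),\qquad\text{where}\quad
\delta(u)=\begin{cases}\da,&u\le\eta,\\ \db,&u>\eta.\end{cases}
\end{equation}
Thus any number of transient modes of total length $o(n)$ is allowed.

\noindent\underline{\bf Messages:} The messages $W_1=(a_1,\dots,a_{m_1})$ and $W_2=(b_1,\dots,b_{m_2})$ are independent uniform bit strings. At rates $(R_1,R_2)$ their lengths are $m_i=\lfloor nR_i\rfloor$.

\noindent\underline{\bf Encoding and decoding:} The input is $X[t]=f_t(W_1,W_2,S^{t-1})$, and $\Rx_i$ estimates $W_i$ from $(Y_i^n,S^n)$. The side information of~\cite{VL}, namely the mode lengths and erasure probabilities, is a list of constants. In the converse, the encoder and decoders may depend on all of them. Given $m_1$, $m_2$ and $n$, our code depends on none of them.

\noindent\underline{\bf Capacity region:} A rate pair is achievable if some sequence of codes at those rates has both error probabilities tending to zero. The closure of the set of such pairs is denoted by $\cC$.

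\section{Main Results \& Insights}
\label{sec:main}

\subsection{Parameters \& Definitions}

Let $\ba=1+\da$ and $\bb=1+\db$, and let $\bmax$ and $\bmin$ be the larger and the smaller of the two. Put
\begin{align*}
\bar\delta&=\eta\da+(1-\eta)\db,\\
\sigma&=\eta(1-\da^2)+(1-\eta)(1-\db^2),\\
\kappa&=\mathbf{1}_{\{\da\ge\db\}}\,\eta(1-\da)+\mathbf{1}_{\{\db\ge\da\}}\,(1-\eta)(1-\db).
\end{align*}
In the limit, a given receiver hears a fraction $1-\bar\delta$ of the slots, and at least one receiver hears a fraction $\sigma$. The constant $\kappa$ is that of~\cite[Eq.~(9)]{VL}, simplified using $(1-\delta^2)/(1+\delta)=1-\delta$.

All regions below consist of non-negative pairs, and each constraint is imposed for both $(i,j)=(1,2)$ and $(i,j)=(2,1)$. The three regions of~\cite{VL} are
\begin{align*}
\cC_1&=\{R_i+\bmax R_j\le\bmax(1-\bar\delta)\},\\
\cC_2&=\{R_j\le1-\bar\delta,\quad R_i+\bmin R_j\le\bmin(1-\bar\delta)+\kappa\},\\
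\cC_3&=\{R_j\le1-\bar\delta,\quad R_1+R_2\le\sigma\}.
\end{align*}
We work with the region $\cC^\star$ defined by
\begin{align}
R_i+\bmax R_j&\le\bmax(1-\bar\delta),\label{eq:max}\\
R_i+\bmin R_j&\le\sigma.\label{eq:min}
\end{align}

\subsection{Statement of the Main Results}

The first theorem contains Theorem~1 of~\cite{VL}.

\begin{theorem}
\label{thm:outer}
For the channel of Section~\ref{sec:model} and all $\da,\db,\eta\in[0,1]$,
\[
\cC\subseteq\cC^\star\subseteq\cC_1\cap\cC_2\cap\cC_3.
\]
\end{theorem}

\begin{remark}[Comparison with earlier converses]
\label{rem:prior}
The leakage lemmas of~\cite{VL} compare two entropies of the whole block. The natural ratio between them differs from mode to mode, and each slope is handled by its own lemma. Comparing within each slot removes both lemmas.

The argument of~\cite{HS} starts from the same two applications of Fano's inequality as ours and rests on the same trade-off within a slot, so we do not claim that mechanism as new. It is stated for a stationary state, and it passes through three auxiliary random variables, a time-sharing variable and two lemmas. Here one conditional entropy per slot replaces these steps.
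\end{remark}

The second theorem contains Theorem~2 of~\cite{VL}.

\begin{theorem}
\label{thm:inner}
For the channel of Section~\ref{sec:model}, suppose that $\da\ge\db$. Then $\cC=\cC^\star$ for every $\eta\in[0,1]$, and this region is achieved by a deterministic code that uses no channel statistics. If, in addition,
\begin{equation}
\label{eq:cond}
(1-\eta)(1-\db)\le\eta(1-\da^2),
\end{equation}
then $\cC=\cC_1=\cC_1\cap\cC_2\cap\cC_3$.
\end{theorem}

\begin{remark}[Comparison of the hypotheses]
Besides $\da\ge\db$, Theorem~2 of~\cite{VL} assumes
\[
\eta\ge\left(1+\frac{\da(1-\da)}{2(1-\db)}\right)^{-1},
\qquad\text{that is,}\qquad
(1-\eta)(1-\db)\le\eta\,\frac{\da}{2}(1-\da).
\]
This implies~\eqref{eq:cond}, because $\da/2\le1+\da$.
\end{remark}

\subsection{Illustration of the Results}

Take $\da=3/4$ and $\db=0$, the running example of~\cite{VL}. There $\cC_1$ is shown to be achievable for $\eta\ge32/35$, while~\eqref{eq:cond} requires only $\eta\ge16/23$. At $\eta=1/6$, the code of~\cite{VL} has a sum rate of about $0.89$. By Theorem~\ref{thm:inner}, the sum capacity is $29/32\approx0.906$.

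The second inclusion in Theorem~\ref{thm:outer} can be strict. For $\da=3/4$, $\db=1/8$ and $\eta=1/2$, the largest sum rate is $91/128$ in $\cC_1\cap\cC_2\cap\cC_3$ and $91/136$ in $\cC^\star$.

\section{Converse Proof of Theorem~\ref{thm:outer}}
\label{sec:converse}

\noindent\underline{\bf One weighted-sum inequality:} Consider codes of rates $(R_1,R_2)$ with vanishing error probabilities. Let $V[t]=(S[t],Y_2[t])$ be what $\Rx_2$ sees in slot $t$, and let $Z[t]=(S[t],Y_1[t],Y_2[t])$ be what the receivers see together. Define
\[
h_t=H(X[t]\mid W_2,Z^{t-1})\in[0,1].
\]
Then
\begin{align}
nR_1-o(n)&\overset{(a)}\le I(W_1;Z^n\mid W_2)
\overset{(b)}=\sum_{t=1}^n(1-\delta_t^2)\,I(W_1;X[t]\mid W_2,Z^{t-1})
\le\sum_{t=1}^n(1-\delta_t^2)\,h_t,\label{eq:one}\\
nR_2-o(n)&\overset{(a)}\le I(W_2;V^n)
\overset{(b)}=\sum_{t=1}^n(1-\delta_t)\,I(W_2;X[t]\mid V^{t-1})
\overset{(c)}\le\sum_{t=1}^n(1-\delta_t)(1-h_t).\label{eq:two}
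\end{align}
The steps are justified as follows.
\begin{itemize}
\item[$(a)$] This is Fano's inequality, together with the independence of the messages.
\item[$(b)$] Apply the chain rule and condition the $t$-th term on $S[t]$, which is independent of $(W_1,W_2,X[t],Z^{t-1})$. Given $S[t]$, the observation $Z[t]$ is equivalent to $X[t]$ if some receiver hears the slot, which has probability $1-\delta_t^2$, and is constant otherwise. Likewise, $V[t]$ is equivalent to $X[t]$ with probability $1-\delta_t$ and is constant otherwise.
\item[$(c)$] We have $H(X[t]\mid V^{t-1})\le1$. Also $H(X[t]\mid W_2,V^{t-1})\ge h_t$, since $V^{t-1}$ is part of $Z^{t-1}$.
\end{itemize}

For a fixed $\beta\ge0$, add $\beta$ times~\eqref{eq:two} to~\eqref{eq:one}. This gives
\begin{equation}
\label{eq:master}
n(R_1+\beta R_2)-o(n)
\le\sum_{t=1}^n(1-\delta_t)\big[(1+\delta_t)h_t+\beta(1-h_t)\big]
\le\sum_{t=1}^n(1-\delta_t)\max\{1+\delta_t,\beta\}.
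\end{equation}

\noindent\underline{\bf Two weights:} The summands in~\eqref{eq:master} are bounded, so the exceptional slots in~\eqref{eq:modes} contribute $o(n)$. In every other slot, $\bmin\le1+\delta_t\le\bmax$. For $\beta=\bmax$ the maximum is therefore $\bmax$, and the right side is $n\bmax(1-\bar\delta)+o(n)$. For $\beta=\bmin$ the maximum is $1+\delta_t$, and the right side is $n\sigma+o(n)$. Dividing by $n$ and letting $n\to\infty$ gives~\eqref{eq:max} and~\eqref{eq:min} for $(i,j)=(1,2)$. Exchanging the users gives the other case. Since $\cC^\star$ is closed, $\cC\subseteq\cC^\star$.

\noindent\underline{\bf The three regions:} Inequality~\eqref{eq:max} defines $\cC_1$ and implies $R_j\le1-\bar\delta$. Inequality~\eqref{eq:min} implies the remaining constraint of $\cC_3$ because $\bmin\ge1$. It implies the remaining constraint of $\cC_2$ because
\[
\sigma-\bmin(1-\bar\delta)
=\eta(1-\da)(\ba-\bmin)+(1-\eta)(1-\db)(\bb-\bmin)
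=|\da-\db|\,\kappa\le\kappa.
\]
This proves Theorem~\ref{thm:outer}.\hfill$\square$

\section{Achievability Proof of Theorem~\ref{thm:inner}}
\label{sec:ach}

By symmetry between the users, we assume throughout that $R_1\le R_2$, so that $m_1\le m_2$.

\subsection{The Code}

\noindent\underline{\bf Phase 1 (mixing):} For $k=1,\dots,m_1$, repeat $a_k\oplus b_k$ until at least one receiver hears it. Then define $c\in\mathbb{F}_2^{m_2}$ by
\[
c_k=\begin{cases}
a_k,&\text{if $k\le m_1$ and $\Rx_1$ did not hear $a_k\oplus b_k$,}\\
b_k,&\text{otherwise.}
\end{cases}
\]
A receiver that learns $c$ can decode its message. Indeed, for $k\le m_1$, the bit $c_k$ is the one wanted by one of the receivers, and the other receiver has heard $a_k\oplus b_k$ and can cancel $c_k$ from it. For $k>m_1$, only $\Rx_2$ wants a bit, and that bit is $c_k$.

\noindent\underline{\bf Phase 2 (multicast):} In each remaining slot, send an inner product $\langle g,c\rangle$, where $g\in\mathbb{F}_2^{m_2}$ is chosen as follows. Let $L_i$ be the span of the vectors used in the Phase~2 slots that $\Rx_i$ has heard so far. Take the lexicographically first $g$ that lies outside each $L_i$ that is still a proper subspace. Such a $g$ exists, since a proper subspace contains at most half of the vectors and any two subspaces share the zero vector. Each slot heard by $\Rx_i$ raises $\dim L_i$ by one until it equals $m_2$. So $\Rx_i$ knows $c$ once it has heard $m_2$ slots of Phase~2.

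The current phase, the index $k$, the choice between $a_k$ and $b_k$, and the vector $g$ are all determined by past states. They are thus available to the encoder and to both decoders.

\subsection{Achievable Rates}

Fix $\tau\in[0,1]$. Both receivers decode correctly whenever
\begin{itemize}
\item[(i)] at least $m_1$ of the first $\lfloor\tau n\rfloor$ slots are heard by some receiver, and
\item[(ii)] each receiver hears at least $m_2$ of the later slots.
\end{itemize}
This is because (i) ensures that all the later slots belong to Phase~2. Put
\[
F(\tau)=\int_0^\tau\big(1-\delta(u)^2\big)\,du,\qquad
G(\tau)=\int_\tau^1\big(1-\delta(u)\big)\,du.
\]
By~\eqref{eq:modes}, the count in (i) has mean $nF(\tau)+o(n)$, and each of the two counts in (ii) has mean $nG(\tau)+o(n)$. Each count is a sum of independent indicators and has variance at most $n/4$.

Suppose that $R_1\le F(\tau)$ and $R_2\le G(\tau)$, and run the code at rates $(1-\epsilon)(R_1,R_2)$ with $0<\epsilon<1$. By Chebyshev's inequality, (i) and (ii) hold with probability tending to one; a condition whose rate is zero holds trivially. Since $\cC$ is closed, we obtain, for $R_1\le R_2$,
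\begin{equation}
\label{eq:ach}
R_1\le F(\tau)\ \text{ and }\ R_2\le G(\tau)
\quad\Longrightarrow\quad(R_1,R_2)\in\cC.
\end{equation}

\subsection{Meeting the Outer Bound}

Now let $\da\ge\db$, so that $\bmax=\ba$ and $\bmin=\bb$. The identity $1-\delta^2=(1+\delta)(1-\delta)$ gives
\begin{align}
F(\tau)+\ba G(\tau)&=\ba(1-\bar\delta)&&\text{for }\tau\le\eta,\label{eq:lineA}\\
F(\tau)+\bb G(\tau)&=\sigma&&\text{for }\tau\ge\eta.\label{eq:lineB}
\end{align}

Take $(R_1,R_2)\in\cC^\star$. The function $F$ is continuous and $F(0)=0\le R_1\le\sigma=F(1)$, so $F(\tau)=R_1$ for some $\tau$. If $\tau\le\eta$, compare~\eqref{eq:max} with~\eqref{eq:lineA}. Otherwise compare~\eqref{eq:min} with~\eqref{eq:lineB}. In both cases $R_2\le G(\tau)$, so $(R_1,R_2)\in\cC$ by~\eqref{eq:ach}. With Theorem~\ref{thm:outer}, this gives $\cC=\cC^\star$.

Finally, assume~\eqref{eq:cond}, which says that $G(\eta)\le F(\eta)$, and take $(R_1,R_2)\in\cC_1$. Then
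\[
(1+\ba)R_1\le R_1+\ba R_2\le F(\eta)+\ba G(\eta)\le(1+\ba)F(\eta).
\]
Hence $F(\tau)=R_1$ for some $\tau\le\eta$, and in that case the preceding argument uses only~\eqref{eq:max}. Therefore $\cC_1\subseteq\cC\subseteq\cC_1\cap\cC_2\cap\cC_3$, and the three sets coincide. This proves Theorem~\ref{thm:inner}.\hfill$\square$

\subsection{Further Discussion}

Up to $o(n)$, the quantities $nF(\tau)$ and $nG(\tau)$ are the right sides of~\eqref{eq:one} and~\eqref{eq:two} with $h_t=1$ before time $\tau n$ and $h_t=0$ afterwards. The maximum in~\eqref{eq:master} is attained by putting $h_t=1$ in the slots where $1+\delta_t>\beta$ and $h_t=0$ where $1+\delta_t<\beta$. These two patterns agree when the noisier slots come first, which explains the role of the hypothesis $\da\ge\db$.

\section{Conclusion}
\label{sec:conclusion}

The three outer regions of Vahid and Lin follow from inequality~\eqref{eq:master} at two weights. When $\da\ge\db$, one mixing phase and one multicast phase achieve the resulting region $\cC^\star$ for all mode lengths. When $\da<\db$, the outer bound and the inner bound~\eqref{eq:ach} remain valid, but we do not determine the capacity region.

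\end{document}
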